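# Certified Frequency Response Estimation from Non-Steady-State Data: Distribution-Free Confidence Regions and the Sharp Record Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct finite-sample confidence regions for the frequency response function (FRF) of a single-input single-output linear system from repeated records that need not reach steady state. The sign of the input is randomized between records. The only prior knowledge is a bound $\tau$ on $\sum_p(1+|p|)/|z-p|$, where $p$ runs over the poles and $z$ is the evaluation point. The regions are computed by second-order cone programming. They are valid for every noise process independent of the signs, for arbitrary initial states, and without stability. If the noise has a rational spectrum and $\tau$ is large enough to cover its dynamics, the size bound involves that spectrum only at $z$. It is then optimal up to a constant factor for flat broadband inputs, and has the asymptotically optimal constant for periodic inputs. For a sinusoidal test in white Gaussian noise with a fixed number of records, we determine the sharp record length as $\tau\to\infty$. It is $2\tau$ for estimating the FRF, and $3\tau$ for certifying it with a region that is valid in the above sense.

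## I. Introduction

A measured FRF is useful for robust control only if it comes with an uncertainty region. On a finite record, that region must account both for noise and for leakage caused by the unknown initial state. Local polynomial methods suppress leakage approximately [2]. Methods based on Willems' fundamental lemma remove it exactly from noise-free data [3], [4].

Damjanovic, van Heusden and Simpson-Porco [1] ask for guarantees when the data are non-steady-state and the noise distribution is unknown. They bound the FRF error by a multiple of the value of a Wasserstein robust program. The multiplier depends on the unknown system, and the bound requires the true law to lie in the ambiguity set. As they point out, it does not imply consistency.

Other finite-sample results use prior information on the size of the transient. The analysis of the empirical transfer function estimate (ETFE) in [5] assumes strict stability and sub-Gaussian noise. Its leakage term grows with the memory of the system, and lower bounds are left open. Low-order structure is exploited in [6]. Sign randomization gives parameter confidence sets under very weak noise assumptions [7], [8], with size guarantees for linear regression [9]. The closest FRF construction is [10], which handles transients through prior bounds on the impulse response.

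It remains to determine whether the FRF can be certified with no bound on the noise, the gain or the initial state. One also wants to know what this costs in accuracy and in measurement time.

*Contributions:* Given only a bound $\tau$ on the pole sum in the abstract, we prove the following.

1. A computable region has the prescribed coverage for all initial states and all noise independent of the input signs (Theorem 1).
2. Suppose the noise spectrum is rational and $\tau$ also covers its dynamics, with a margin logarithmic in the order. Then the radius is bounded in terms of the noise-to-signal ratio at $z$, with universal constants (Theorem 2). Under Gaussian noise, every valid method obeys corresponding lower bounds (Theorem 3).
3. For a sinusoidal test in white Gaussian noise with a fixed number of records, the asymptotically sharp record length is $2\tau$ for estimation and $3\tau$ for certification (Theorem 4).

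Our window fit resembles a norm-constrained APES filter [11]. Comparing a fitted filter with an ideal one by commuting them is an idea from adaptive denoising [12]; see [13] for recent results. The new step is that *three* commuting filters turn the observed residual into a distribution-free certificate. Theorem 4 shows that the samples spent on the third filter are necessary.

*Organization:* Section II treats transients and Section III the uncertainty model. Section IV states the main results, and Section V applies them to slow dynamics. Section VI concludes. Proofs are in the Appendix.

*Notation:* A vector $a\in\mathbb C^L$ is identified with the polynomial $a(\zeta)=\sum_{l<L}a_l\zeta^l$. Its Euclidean norm is $\|a\|$, and its maximum modulus on the unit circle is $\|a\|_\infty\le\sqrt L\|a\|$. For $v\in\mathbb C^W$, let
$$(a\star v)_t=\sum_l a_lv_{t+l},\qquad 0\le t\le W-L.$$
Then $a\star(a'\star v)=(aa')\star v$ and $\|a\star v\|\le\|a\|_\infty\|v\|$. The moving average $\beta_L(\zeta)=L^{-1}\sum_{l<L}\zeta^l$ satisfies $|\beta_L(\zeta)|\le\min\{1,2/(L|\zeta-1|)\}$ on the circle. Scalars are added to vectors entrywise. We write $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$, and $\Psi$ is the standard normal distribution function.

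## II. Identification with Non-Steady-State Data

Consider the unknown real system
$$\Sigma:\qquad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,$$
with scalar input and output, order $n\ge1$ and transfer function $H$. Its poles are the roots of $d(\zeta)=\det(\zeta I-A)$, counted with multiplicity. We fix a point $z=e^{j\omega}$ that is not a pole.

### A. Reduction to a Sinusoidal Experiment

**Definition 1 (Excitation).** For $u\in\mathbb R^N$ and $W\le N$, let
$$\mathcal E_W:=\min\{\|a\star u\|^2:\ a\in\mathbb C^W,\ a(z)=1\}.$$

By least-squares duality, the equation
$$g\star u=(1,z,\dots,z^{W-1}),\qquad g\in\mathbb C^{N-W+1},\tag{1}$$
is solvable exactly when $\mathcal E_W>0$. Its minimum-norm solution has $\|g\|^2=1/\mathcal E_W$. Equation (1) is a time-domain form of the input constraint in [1], [3].

If $y$ is a response to $u$ from any state, then $g\star y$ is a response to the input $z^t$. Hence
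$$z^{-t}(g\star y)_t=H(z)+f_t,\qquad f\in\mathcal V:=\{(C(A/z)^tx)_{t<W}:x\in\mathbb C^n\}.\tag{2}$$

### B. Windows That Remove the Transient

**Definition 2 (Transient Length).** Set
$$\nu(p):=\frac{1+|p|}{|z-p|}\ge1,\qquad \tau_\Sigma:=\sum_{d(p)=0}\nu(p).$$

Unlike a settling time, $\tau_\Sigma$ stays bounded when poles approach or cross the unit circle away from $z$.

**Proposition 1 (Annihilating Polynomials).** For each of the following pairs of bounds, there is a polynomial $m$ that satisfies them, is divisible by $d$, and has $m(z)=1$:

(i) $\deg m\le8\tau_\Sigma$ and $\|m\|_\infty=1$;

(ii) $\deg m\le(1+\eta)\tau_\Sigma+1$ and $\|m\|_\infty\le(400/\eta)^2$, for any given $\eta\in(0,1]$.

Related problems with zeros on the circle are studied in [14].

Given $\tau$, call a pair $(K,\gamma)$ with $\gamma>0$ *admissible* if every system with $\tau_\Sigma\le\tau$ has a window $a_0\in\mathbb C^K$ satisfying
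$$a_0(1)=1,\qquad a_0(A/z)=0,\qquad\|a_0-\beta_K\|\le\gamma.\tag{3}$$
The first condition implies $\|a_0-\beta_K\|^2=\|a_0\|^2-1/K$. Taking
$$a_0(\zeta)=m(z\zeta)\,\beta_{K-\deg m}(\zeta)\tag{4}$$
with $m$ from part (i) gives $\|a_0\|^2\le1/(K-8\tau)$. Thus $(K,4\sqrt\tau/K)$ is admissible whenever $K\ge16\tau$.

## III. Setup for Certified FRF Estimation: Uncertainty Modelling

We collect $Q$ records of length $N$. Record $q$ has input $s_qu$, where $s_q\in\{-1,1\}$, and measured output
$$y^{(q)}=y^{(q)}_{\rm sys}+e^{(q)}.$$
Here $y_{\rm sys}^{(q)}$ is the response of $\Sigma$ from a state $x_0^{(q)}$.

**Assumption 1 (Experiments).** The signs $s_q$ are independent, uniform, and independent of $(e^{(1)},\dots,e^{(Q)})$. The initial states are arbitrary and may depend on all the signs and all the noise.

**Assumption 2 (Prior Knowledge).** A number $\tau\ge\tau_\Sigma$ is known.

The records may be consecutive pieces of one trajectory, with no waiting between them. The noise may be biased, nonstationary, dependent across records, or without moments.

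**Definition 3 (Valid Rule).** Fix $\delta\in(0,1/2)$. A rule mapping the data to a set $\mathcal C\subset\mathbb C$ is *valid* if $\mathbb P(H(z)\in\mathcal C)\ge1-\delta$ in every experiment satisfying Assumptions 1 and 2. Its radius $\operatorname{rad}\mathcal C$ is the half-diagonal of the smallest axis-parallel rectangle containing $\mathcal C$.

The following model of process and measurement noise is used only to assess the radius.

**Assumption 3 (Rational Noise Spectrum).** The pair $(A,C)$ is observable. Each $e^{(q)}$ is the zero-state response of $G(\zeta)=C(\zeta I-A)^{-1}B_w+D_w$ to a real vector sequence $w^{(q)}$ with $\mathbb E[w_t^{(q)}w_{t'}^{(q)\top}]=\delta_{tt'}I$. The spectrum $\Phi(\zeta)=\|G(\zeta)\|^2$ is positive at $z$.

By the Fejér–Riesz theorem, $\Phi=|c/d|^2$ on the circle for a real polynomial $c$. After multiplying $c$ by a power of $\zeta$, we may take $\deg c=n$. Define
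$$\Lambda:=(1+\log2n)\sum_{(cd)(p)=0}\nu(p).\tag{5}$$

## IV. Main Results: Certified FRF Estimation

### A. Formulation of the Confidence Region

Choose an admissible pair $(K,\gamma)$, an integer $L\ge1$ and a number $\rho\ge1$. Put $W=K+2L-2$, and let $g$ solve (1). Choose a divisor $k$ of $Q$ with $k>t_\delta^2$, where
$$t_\delta:=\sqrt{2\log(4/\delta)},\qquad c_\delta:=t_\delta\big/\sqrt{k-t_\delta^2}.$$

*Step 1.* Split the records into $k$ equal groups. Let $v_i\in\mathbb C^W$ be the average over group $i$ of the sequences $s_qz^{-t}(g\star y^{(q)})_t$.

*Step 2.* Define
$$\mathcal A:=\{a\in\mathbb C^L:a(1)=1,\ \|a\|^2\le\rho^2/L\},$$
$$\|r\|_*:=\rho\big(L^{-1/2}\|\beta_K\star r\|+\gamma\|r\|\big),\qquad r\in\mathbb C^{K+L-1}.$$
For each group, solve the second-order cone program
$$R_i:=\min_{a\in\mathcal A,\ \theta\in\mathbb C}\|a\star v_i-\theta\|_*,\tag{6}$$
and let $\theta_i$ be a minimizing value of $\theta$.

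*Step 3.* Let $\hat H$ be the mean of the $\theta_i$. Let $S_1,S_2$ be the standard deviations of their real and imaginary parts, with normalization $1/k$. With $\bar R=(k^{-1}\sum_iR_i^2)^{1/2}$, set $\Delta_l=c_\delta(S_l+\bar R)+\bar R$ and
$$\mathcal C:=\hat H+[-\Delta_1,\Delta_1]+j[-\Delta_2,\Delta_2].\tag{7}$$

**Theorem 1 (Coverage).** The rule (7) is valid.

**Remark 1 (Scope).** If the noise records are independent and symmetric, as with the Student-$t$ and Cauchy noise in [1], the proof applies with all $s_q=1$. Several frequencies are covered simultaneously by dividing $\delta$ by their number.

### B. Size of the Region

The region can be compared with the best window chosen in hindsight, for every noise realization.

**Proposition 2 (Oracle Inequality).** Let $k\ge2t_\delta^2$. For any $a^\circ\in\mathcal A$ and $\theta_1^\circ,\dots,\theta_k^\circ\in\mathbb C$, put $R_i^\circ=\|a^\circ\star v_i-\theta_i^\circ\|_*$. Then
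$$\operatorname{rad}\mathcal C\le c_\delta\Big(\frac1k\sum_i|\theta_i^\circ-H(z)|^2\Big)^{1/2}+5\Big(\frac1k\sum_i(R_i^\circ)^2\Big)^{1/2}.$$

**Theorem 2 (Upper Bounds).** Let Assumptions 1–3 hold. Take $k\ge2t_\delta^2$, $\rho=\sqrt2$ and $\gamma=4\sqrt\tau/K$.

(i) *General input.* Suppose $\tau\ge5\Lambda$ and take $K=L=\lceil16\tau\rceil$. Suppose $W\le N$ and $\mathcal E_W>0$, and use the minimum-norm $g$. Then
$$\|\operatorname{rad}\mathcal C\|_{L^2}\le35\sqrt{\frac{k\,\Phi(z)}{Q\,\mathcal E_W}}.$$

(ii) *Periodic input.* Let $u$ have period $P$, with $z^P=1$ and $\alpha:=P^{-1}\sum_{t<P}u_tz^{-t}\ne0$. Suppose $\tau\ge\Lambda+P$ and $N\ge10^4\tau$. Take
$$g(\zeta)=\beta_P(\zeta/z)/\alpha,\qquad L=\lceil\sqrt{N\tau}\rceil,\qquad K=N-P-2L+3.$$
Then, for a universal constant $C_0$,
$$\|\operatorname{rad}\mathcal C\|_{L^2}\le\left(\frac{t_\delta}{\sqrt{1-t_\delta^2/k}}+C_0\sqrt k\Big(\frac\tau N\Big)^{1/4}\right)\sqrt{\frac{\Phi(z)}{QN|\alpha|^2}}.$$

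Neither bound involves the initial states, the gain, a stability margin or a Hankel singular value. The next result holds at each individual system, even for rules tuned to that system and its noise spectrum.

**Theorem 3 (Lower Bounds).** Let Assumptions 1–3 hold, with fixed initial states and independent standard Gaussian vectors $w_t^{(q)}$. Every valid rule satisfies the following.

(i) If $\tau\ge82\Lambda$ and $N>\tau/2$, then
$$\mathbb E\operatorname{rad}\mathcal C\ge\frac{\Psi^{-1}(1-\delta)}4\sqrt{\frac{\Phi(z)}{Q\,\mathcal E_{\lfloor\tau/2\rfloor+1}}}.$$

(ii) If $u$ is periodic as in Theorem 2(ii), $z\neq\pm1$, $P$ divides $N$, and $\tau\ge\Lambda+P$, then
$$\mathbb E\operatorname{rad}\mathcal C\ge\Psi^{-1}(1-\delta)\sqrt{\frac{\Phi(z)}{QN|\alpha|^2}}.$$

Call an input *flat* if $\mathcal E_W\asymp N/W$ at the two depths appearing in parts (i). For such inputs, with $\delta\le1/4$ and $k\asymp\log(1/\delta)$, the optimal squared radius has order
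$$\frac{\tau\,\Phi(z)\log(1/\delta)}{QN}.$$
This has the form of Ljung's variance formula [15], with $\tau$ in place of the model order.

In parts (ii), $\Phi(z)/(QN|\alpha|^2)$ is the classical asymptotic variance of the *steady-state* ETFE. The ratio of the two bounds tends to one when $\delta\to0$, $k/\log(1/\delta)\to\infty$ and $k^2\tau/N\to0$. In this regime, unknown transients and an unknown noise law cost nothing to first order.

### C. The Sharp Record Length

Let $u_t=\cos\omega t$ with $0<\omega<\pi$, and let the $e_t^{(q)}$ be independent standard Gaussians. Define
$$\mathrm{Est}(\tau,N):=\inf_{\hat H}\sup\|\hat H-H(z)\|_{L^2},\qquad \mathrm{Cert}(\tau,N):=\inf_{\mathcal C\text{ valid}}\sup\|\operatorname{rad}\mathcal C\|_{L^2}.$$
Both suprema run over all systems with $\tau_\Sigma\le\tau$ and all initial states.

**Theorem 4 (Estimation and Certification Thresholds).** Fix $\omega$, $\delta$, $Q\ge2t_\delta^2$ and $\eta\in(0,1]$. Let $\tau\to\infty$, with $N$ depending on $\tau$.

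(i) If $N\ge(2+\eta)\tau$, then $\mathrm{Est}=O(N^{-1/2})$. If $N\le(2-\eta)\tau$, then $\mathrm{Est}\to\infty$.

(ii) If $N\ge(3+\eta)\tau$, then $\mathrm{Cert}=O(N^{-1/2})$, and (7) attains this rate. If $N\le(3-\eta)\tau$, then $\mathrm{Cert}\to\infty$.

Both divergences persist if all poles are confined to a fixed complex neighbourhood of any real number.

**Remark 2 (The Intermediate Range).** Between $2\tau$ and $3\tau$, the FRF can be estimated at the steady-state rate, but no valid rule certifies this uniformly. The converse in (ii) uses the freedom in Assumption 1 for initial states to depend on the noise and the signs. We do not determine the threshold when that dependence is excluded.

## V. Case Study: Slow Dynamics

Suppose the plant has at most $n$ poles, all real and nonnegative, as in a sampled thermal model. For $p\ge0$,
$$|z-p|^2=(1-p)^2+4p\sin^2(\omega/2)\ge(1+p)^2\sin^2(\omega/2).$$
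Assumption 2 therefore holds with $\tau=n/\sin(\omega/2)$, whatever the time constants. For small fixed $\omega$ and large $n$, Theorem 4 shows that about $2n/\pi$ periods of the test sinusoid per record suffice for estimation. About $3n/\pi$ periods suffice for certification.

For comparison, take $H(\zeta)=(1-p)/(\zeta-p)$ with $p\uparrow1$. Both the settling time and the leakage term in [5] grow like $1/(1-p)$, while $\tau$ is unchanged.

## VI. Conclusion

One bound on the pole locations suffices to certify an FRF value under arbitrary initial states and arbitrary noise independent of the input signs. For rational Gaussian noise, the resulting regions have optimal size in the regimes of Section IV-B. In a sinusoidal test, certification requires asymptotically $3/2$ times the record length needed for estimation. The explicit constants in Proposition 1 and Theorem 2 have not been optimized, and numerical evaluation remains to be done.

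## Appendix

### Proof of Proposition 1

By rotation, assume $z=1$.

**Part (i).** For each pole $p$ we construct a polynomial $m_p$ with
$$m_p(p)=0,\qquad m_p(1)=\|m_p\|_\infty=1,\qquad\deg m_p\le8\nu(p).\tag{8}$$
Their product is the required $m$.

For $p=0$, take $m_p=\zeta$. Otherwise write $p=e^\lambda$ with $|\Im\lambda|\le\pi$, and let $l=\lceil2/|\lambda|\rceil$. Since
$$\frac1{\nu(p)}=\frac{|\sinh(\lambda/2)|}{\cosh(\Re\lambda/2)}\le\frac{|\lambda|}2,$$
we have $l\le\lceil\nu(p)\rceil\le2\nu(p)$.

Write $l\lambda=X+jY$, so that $X^2+Y^2\ge4$ and $|Y|\le4$. Then $3\cos Y\le\cosh X$. This is clear for $|Y|\ge\pi/2$, and otherwise
$$3\cos Y\le3-Y^2/2\le1+X^2/2\le\cosh X.$$
Thus $b=p^l$ and $\kappa=(1+b)/(1-b)$ satisfy
$$|\kappa|^2=\frac{\cosh X+\cos Y}{\cosh X-\cos Y}\le2.$$
Let
$$T(\zeta)=\Big(\frac{1+\zeta}2\Big)^2\frac{(\zeta-b)(\zeta-\bar b)}{|1-b|^2}.$$
With $x=\tan(\vartheta/2)$,
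$$|T(e^{j\vartheta})|=\frac{|1+jx\kappa|\,|1+jx\bar\kappa|}{(1+x^2)^2}\le\frac{1+2x^2}{(1+x^2)^2}\le1.$$
Hence $m_p(\zeta)=T(\zeta^l)$ satisfies (8).

**Part (ii).** We first allow a continuous distribution of zeros, using the potential associated with Lorentz's incomplete polynomials [16]. We then discretize it and apply Kolmogorov's conjugate-function argument. Both of these devices are classical [17].

*Step 1: a potential.* For $\nu>1$, let $\mu_0$ be the arcsine probability law on $[1,\nu^2]$. Recall that
$$\int\frac{d\mu_0(x)}{x-X}=\frac1{\sqrt{(1-X)(\nu^2-X)}}\qquad(X<1),$$
and that the principal value is zero for $1<X<\nu^2$. The positive measure $d\mu=\frac\nu2(1-1/x)\,d\mu_0$ has mass $(\nu-1)/2$. Put
$$U_\nu(X)=\tfrac12\log|X|+\int\log|X-x|\,d\mu(x).$$
This function is continuous on $\mathbb C\setminus\{0\}$. For real $X$, partial fractions give
$$U_\nu'(X)=\frac{\nu(1-X)}{2X}\ \mathrm{p.v.}\!\int\frac{d\mu_0(x)}{x-X}.$$
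So $U_\nu$ is strictly increasing on $(0,1]$ and constant on $[1,\nu^2]$.

Let $p$ be a pole with $\nu=\nu(p)>1$. On the circle, $X(\zeta)=|\zeta-p|^2/|1-p|^2$ has maximum $\nu^2$, and $X(1)=1$. For each $x\in[1,\nu^2]$ there are therefore points $\zeta_\pm(x)$ on the circle such that
$$|X(\zeta)-x|=\frac{|p|}{|1-p|^2}\,|\zeta-\zeta_+(x)|\,|\zeta-\zeta_-(x)|.$$
Let $\sigma_p$ be the sum of the images of $\mu$ under $\zeta_+$ and $\zeta_-$. It is nonatomic and has mass $\nu-1$. On the circle,
$$\log|\zeta-p|+\int\log|\zeta-\zeta'|\,d\sigma_p(\zeta')=U_\nu(X(\zeta))+\text{const},$$
which is maximal at $\zeta=1$. If $\nu(p)=1$, the left side is maximal at $1$ with $\sigma_p=0$.

Let $\sigma$ be $\sum_p\sigma_p$ plus the uniform measure of mass $\lceil\tau_\Sigma\rceil-\tau_\Sigma$. Its mass is the integer $M=\lceil\tau_\Sigma\rceil-n$. Regard $\sigma$ as a measure on $[0,2\pi]$, and define
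$$F(\zeta)=\exp\int\log(1-\zeta e^{-j\vartheta})\,d\sigma(\vartheta),\qquad|\zeta|<1.$$
The radial boundary values of $|dF|$ are maximal at $1$, where they are finite and positive.

*Step 2: discretization.* For $\upsilon\in(0,1)$ and $0\le l<M$, let $\vartheta_l$ be the first point with $\sigma([0,\vartheta_l])=l+\upsilon$. Set
$$T_\upsilon(\zeta)=\prod_l(1-\zeta e^{-j\vartheta_l}),\qquad h_\upsilon=T_\upsilon/F.$$
The function $S(\vartheta)=\#\{l:\vartheta_l\le\vartheta\}-\sigma([0,\vartheta])$ takes values in $[-\upsilon,1-\upsilon]$ and vanishes at $0$ and $2\pi$. Integration by parts gives
$$\Im\log h_\upsilon(\zeta)=\text{const}-\pi\int S\,\mathcal P_\zeta\,\frac{d\vartheta}{2\pi},$$
where $\mathcal P_\zeta$ is the Poisson kernel. So $\arg h_\upsilon$ lies in an interval of length $\pi$.

After a rotation, $\sqrt{h_\upsilon}$ therefore has real part at least $|h_\upsilon|^{1/2}/\sqrt2$. The Poisson formula and Fatou's lemma yield
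$$\int|h_\upsilon|^{1/2}\mathcal P_r\,\frac{d\vartheta}{2\pi}\le\sqrt2\,|h_\upsilon(r)|^{1/2},\qquad0\le r<1.$$

Take $\ell=\lceil\eta\tau_\Sigma/4\rceil$ and $r=1-1/\ell$. Averaging the zero-counting measure of $T_\upsilon$ over $\upsilon$ returns $\sigma$. Hence $\int_0^1\log|h_\upsilon(\zeta)|\,d\upsilon=0$ at both $\zeta=r$ and $\zeta=1$. We may thus choose $\upsilon$ with $|h_\upsilon(r)|\le|h_\upsilon(1)|$.

The polynomial $m_0=dT_\upsilon/(dT_\upsilon)(1)$ has degree $\lceil\tau_\Sigma\rceil$. By Step 1, $|m_0|\le|h_\upsilon|/|h_\upsilon(1)|$ on the circle. Consequently
$$\int|m_0|^{1/2}\mathcal P_r\,\frac{d\vartheta}{2\pi}\le\sqrt2.$$

*Step 3: a uniform bound.* Let $m=m_0\beta_\ell^4$. Then $\deg m\le(1+\eta)\tau_\Sigma+1\le3\tau_\Sigma$. On the circle,
$$|\beta_\ell|^2\le\frac5{1+\ell^2|\zeta-1|^2}\le\frac{5\mathcal P_r}\ell,$$
so the mean of $|m|^{1/2}$ is at most $5\sqrt2/\ell$.

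If $|m|$ is maximal at $e^{j\vartheta_*}$, Bernstein's inequality gives $|m(e^{j\vartheta})|\ge\|m\|_\infty(1-|\vartheta-\vartheta_*|\deg m)$. The same mean is therefore at least $2\|m\|_\infty^{1/2}/(3\pi\deg m)$. Since $\deg m/\ell\le12/\eta$, we obtain $\|m\|_\infty^{1/2}\le400/\eta$. $\square$

### Proofs of Theorem 1 and Proposition 2

**Lemma 1 (Three Windows).** If $v-v'\in\mathcal V$, $a,a'\in\mathcal A$ and $\theta,\theta'\in\mathbb C$, then
$$|\theta-\theta'|\le\|a\star v-\theta\|_*+\|a'\star v'-\theta'\|_*.$$

*Proof.* Let $a_0$ satisfy (3). For any $r\in\mathbb C^{K+L-1}$, the scalar $(a_0a')\star r$ obeys
$$|(a_0a')\star r|\le\|a'\|\,\|\beta_K\star r\|+\|a_0-\beta_K\|\,\|a'\|_\infty\|r\|\le\|r\|_*.$$
The same holds with $a$ in place of $a'$. All three windows equal $1$ at $\zeta=1$, so
$$(a_0a')\star(a\star v-\theta)=(a_0aa')\star v-\theta,$$
$$(a_0a)\star(a'\star v'-\theta')=(a_0aa')\star v'-\theta'.$$
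Since $a_0\star(v-v')=0$, subtracting proves the claim. $\square$

*Proof of Theorem 1.* For $\xi\in\mathbb C^W$, consider all closed real intervals with centre $\Re\theta$ and half-length $\|a\star(\xi+f)-\theta\|_*$, where $a\in\mathcal A$, $f\in\mathcal V$ and $\theta\in\mathbb C$. By Lemma 1 they intersect pairwise. Their common intersection is therefore a nonempty compact interval. Let $Z(\xi)$ be its midpoint.

The endpoints are semicontinuous in $\xi$, so $Z$ is measurable. Replacing $(f,\theta)$ by $(-f,-\theta)$ shows that $Z(-\xi)=-Z(\xi)$.

By (2), $v_i=H(z)+f_i+\xi_i$, where $f_i\in\mathcal V$ and $\xi_i$ is the group average of $s_qz^{-t}(g\star e^{(q)})_t$. Put $Z_i=Z(\xi_i)$. For every choice of the initial states, (6) gives
$$|\Re(\theta_i-H(z))-Z_i|\le R_i.\tag{9}$$

Reversing all signs in one group negates the corresponding $Z_i$ and preserves the joint law of signs and noise. Thus $(Z_1,\dots,Z_k)$ is invariant in law under coordinate sign changes. We condition on the moduli $|Z_i|$, as in [18], and apply Hoeffding's inequality. With probability at least $1-2e^{-t_\delta^2/2}=1-\delta/2$,
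$$\Big(\sum_iZ_i\Big)^2\le t_\delta^2\sum_iZ_i^2.$$
In terms of the mean $\bar Z$ and standard deviation $S_Z$ of the $Z_i$, this reads $|\bar Z|\le c_\delta S_Z$.

By (9), $S_Z\le S_1+\bar R$ and $|\Re(\hat H-H(z))-\bar Z|\le\bar R$. Hence $|\Re(\hat H-H(z))|\le\Delta_1$ on this event. The same argument for the imaginary part and a union bound finish the proof. $\square$

*Proof of Proposition 2.* Optimality gives $R_i\le R_i^\circ$, and Lemma 1 then gives $|\theta_i-\theta_i^\circ|\le2R_i^\circ$. Moreover,
$$\operatorname{rad}\mathcal C\le c_\delta\sqrt{S_1^2+S_2^2}+\sqrt2(1+c_\delta)\bar R,\qquad S_1^2+S_2^2\le\frac1k\sum_i|\theta_i-H(z)|^2.$$
The triangle inequality proves the claim, since $c_\delta\le1$ and $2+2\sqrt2<5$. $\square$

### Proof of Theorem 2

**Lemma 2 (Noise Shaping).** Let $c,d$ have degree $n$ and not vanish at $z$, and let $\Lambda$ be given by (5). For each $b\ge2$, there is a polynomial $h$ divisible by $d$ such that
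$$h(z)=\|h\|_\infty=1,\qquad\deg h\le20b\Lambda,\qquad\Big\|\frac{hc}d\Big\|_\infty\le\frac b{b-1}\Big|\frac{c(z)}{d(z)}\Big|.$$

*Proof.* Assume $z=1$, and write $x=|\zeta-1|$ for $\zeta$ on the circle. Let $m=\prod_{d(p)=0}m_p$, with $m_p$ from (8).

We have $\|m_p/(\zeta-p)\|_\infty\le8\nu(p)$. For $|p|\le1$, this follows by applying Bernstein's bound on $m_p'$ along the segment from $p$ to $\zeta$. For $|p|>1$, apply the same argument to the conjugate-reciprocal polynomial. For each root $p$ of $d$, it follows that
$$\Big|\frac{(1-p)m_p(\zeta)}{\zeta-p}\Big|=\Big|m_p(\zeta)-(\zeta-1)\frac{m_p(\zeta)}{\zeta-p}\Big|\le1+8\nu(p)x.$$
For each root $p$ of $c$, we have $|\zeta-p|/|1-p|\le1+\nu(p)x$.

Let $T=\sum_{(cd)(p)=0}\nu(p)$. Multiplying these $2n$ bounds gives
$$\Big|\frac{mc}d(\zeta)\Big|\le\Big|\frac{c(1)}{d(1)}\Big|\sum_{l=0}^{2n}\frac{(8Tx)^l}{l!}.$$

Following Ingham's construction [19], let $\chi=\prod_{l=1}^{2n}\beta_{\lceil16bT/l\rceil}$. Using only its first $l$ factors gives $|\chi(\zeta)|\le l!/(8bTx)^l$ for every $l\le2n$. Thus $h=m\chi$ satisfies the norm bounds, since $\sum_{l\ge0}b^{-l}=b/(b-1)$. Its degree is at most $8T+16bT(1+\log2n)\le20b\Lambda$. $\square$

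In both parts of the theorem, $K\ge16\tau$, so $(K,\gamma)$ is admissible. We will choose $b$ so that $\deg h\le L/2$. Put
$$a^\circ(\zeta)=h(z\zeta)\,\beta_{L'}(\zeta),\qquad L'=L-\deg h\ge L/2.$$
Then $a^\circ\in\mathcal A$ and $a^\circ$ annihilates $\mathcal V$. Hence
$$a^\circ\star v_i=H(z)+r_i,\qquad r_i:=a^\circ\star\xi_i.$$

By the Cayley–Hamilton theorem, $d\star e^{(q)}=(dG)\star w^{(q)}$. Cross-moments between records vanish because of the random signs. For any window $a$, Parseval's identity and Lemma 2 therefore give
$$\mathbb E|(a\star r_i)_t|^2\le\frac kQ\Big(\frac b{b-1}\Big)^2\Phi(z)\,\big\|a(\zeta)\beta_{L'}(\zeta)g(z\zeta)\big\|^2.\tag{10}$$

**Part (i).** Take $b=2$, so that $\deg h\le40\Lambda\le L/2$. By (10), each entry of $r_i$ has second moment at most $V=4k\Phi(z)/(Q\mathcal E_W)$. So does each entry of $\beta_K\star r_i$.

Choose $\theta_i^\circ=H(z)$. Since $\gamma\le K^{-1/2}$, we get $\|R_i^\circ\|_{L^2}\le(2+\sqrt2)\sqrt V$. Proposition 2 gives the result, because $10(2+\sqrt2)<35$.

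**Part (ii).** By periodicity, the stated $g$ solves (1), and $\|g\|_\infty=1/|\alpha|$. Let $\varepsilon=(\tau/N)^{1/4}\le1/10$ and $b=L/(40\tau)\ge2$. Then
$$\deg h\le L/2,\qquad \frac b{b-1}\le1+80\varepsilon^2,\qquad K\ge(1-3\varepsilon^2)N.$$
Set
$$V=\frac{k\Phi(z)}{Q|\alpha|^2}\Big(\frac b{b-1}\Big)^2,\qquad\theta_i^\circ=H(z)+(\beta_K\star r_i)_0.$$
Apply (10) with $a=\beta_K$, with $a=1$, and with $a=(\zeta^l-1)\beta_K$ for $l<L$. This gives, respectively,
$$\mathbb E|\theta_i^\circ-H(z)|^2\le\frac VK,\qquad\mathbb E|(r_i)_t|^2\le\frac{2V}L,\qquad\mathbb E|(\beta_K\star r_i)_l-(\beta_K\star r_i)_0|^2\le\frac{2LV}{K^2}.$$
Consequently,
$$\|R_i^\circ\|_{L^2}\le\sqrt{2V}\left[\frac{\sqrt{2L}}K+\frac{4\sqrt{\tau(K+L)}}K\Big(\sqrt{\frac2L}+\frac1{\sqrt K}\Big)\right]=O\big(\varepsilon\sqrt{V/N}\big),$$
with a universal constant. Proposition 2 yields
$$\|\operatorname{rad}\mathcal C\|_{L^2}\le(c_\delta+C_0\varepsilon)\sqrt{\frac{k\Phi(z)}{QN|\alpha|^2}},$$
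which is the claim. $\square$

### Proof of Theorem 3

We use Pratt's argument [20]. Suppose we have:

- a real finite impulse response (FIR) system $F$ with at most $\tau-\tau_\Sigma$ delays;
- a response $y'$ of $F$ to $u$, from some initial state;
- a real sequence $w'$ whose zero-state response through $G$ differs from $y'$ by a free response of $\Sigma$.

Since $\nu(0)=1$, the parallel connection $\Sigma+\lambda F$ satisfies Assumption 2 for every real $\lambda$. With suitable sign-dependent initial states, it produces the data of $\Sigma$ with $w^{(q)}$ replaced by $w^{(q)}+\lambda s_qw'$. This is a Gaussian shift of norm $|\lambda|\sqrt Q\|w'\|$ in the variables $s_qw^{(q)}$.

Validity and the Neyman–Pearson lemma imply that, under $\Sigma$,
$$\mathbb P\big(H(z)+\lambda F(z)\in\mathcal C\big)\ge\Psi\big(\Psi^{-1}(1-\delta)-|\lambda|\sqrt Q\|w'\|\big).$$
Integrate over $\lambda$ and use $\int_{-\infty}^x\Psi\ge x$. The half-widths of the rectangle enclosing $\mathcal C$ then satisfy
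$$\mathbb E\Delta_1\ge\frac{\Psi^{-1}(1-\delta)\,|\Re F(z)|}{\sqrt Q\|w'\|},\qquad\mathbb E\Delta_2\ge\frac{\Psi^{-1}(1-\delta)\,|\Im F(z)|}{\sqrt Q\|w'\|}.\tag{11}$$
By Jensen's inequality, $(\mathbb E\operatorname{rad}\mathcal C)^2\ge(\mathbb E\Delta_1)^2+(\mathbb E\Delta_2)^2$. It remains to construct $(F,y',w')$.

**Part (i).** We first allow complex coefficients. Let $\ell=\lfloor\tau/2\rfloor$, and let $a$ attain $\mathcal E_{\ell+1}$. Set $x_t=0$ for $t<\ell$ and $x_t=(a\star u)_{t-\ell}$ otherwise, so that $\|x\|^2=\mathcal E_{\ell+1}$.

Apply Lemma 2 with $c$ and $d$ interchanged and $b=2$. This gives $h$ of degree $\ell'\le40\Lambda$. Let $y'$ and $w''$ be the zero-state responses to $x$ of the causal FIR filters $\zeta^{-\ell'}h$ and $\zeta^{-\ell'}hd/c$. Then
$$d\star y'=c\star w'',\qquad\|w''\|\le2\sqrt{\mathcal E_{\ell+1}/\Phi(z)}.$$

The filter $F=\zeta^{-\ell-\ell'}ha$ has $|F(z)|=1$ and uses $\ell+\ell'\le\tau-\tau_\Sigma$ delays. Its response to $u$ agrees with $y'$ from time $\ell+\ell'$ onward. In the observable realization, the initial state sets the earlier outputs freely. So $y'$ is a response of $F$.

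The matrices $M_G$ and $M_c$ of the maps $w\mapsto(dG)\star w$ and $w\mapsto c\star w$ satisfy $M_GM_G^*=M_cM_c^*$, because both products are the Toeplitz matrix of $|c|^2$. Hence there is $w'$ with $M_Gw'=M_cw''$ and $\|w'\|\le\|w''\|$. The difference between $y'$ and the response of $G$ to $w'$ is annihilated by $d$. By observability, it is a free response of $\Sigma$.

Taking real or imaginary parts of all coefficients gives two real triples. One of them has $|F(z)|\ge1/2$, and (11) proves the claim.

**Part (ii).** For $\kappa\in\{1,j\}$, let $F$ be the real FIR filter with $P$ taps that equals $\kappa$ at $z$, equals $\bar\kappa$ at $\bar z$, and vanishes at the other $P$th roots of unity. Take
$$y'_t=2\Re(\kappa\alpha z^t),\qquad w'_t=2\Re\big(\kappa\alpha z^tG(z)^*\big)/\Phi(z).$$
Then $y'$ is the periodic response of $F$ to $u$, and also of $G$ to $w'$. Since $\sum_{t<N}z^{2t}=0$, we have $\|w'\|^2=2N|\alpha|^2/\Phi(z)$. Use (11) with $\kappa=1$ for $\Delta_1$ and with $\kappa=j$ for $\Delta_2$. $\square$

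### Proof of Theorem 4

**Upper bounds.** The filter $g(\zeta)=2(\zeta-\bar z)/(z-\bar z)$, padded with zeros, solves (1) for every $W\le N-1$. It satisfies $\|g\|_\infty\le2/\sin\omega$.

Take $K=L=\lfloor N/2\rfloor$ in part (i) and $K=L=\lfloor N/3\rfloor$ in part (ii). In both cases $K\ge(1+\eta/3)\tau-1$. Apply Proposition 1(ii) with $\eta/6$. For large $\tau$, the ratio $(K-\deg m)/K$ is bounded below by a positive constant depending only on $\eta$. The window (4) therefore satisfies $\|a_0\|^2\le\rho^2/K$, where $\rho$ depends only on $\eta$.

Hence $a_0\in\mathcal A$, and $(K,\rho/\sqrt K)$ is admissible. By Parseval's identity, each entry of $a_0\star\xi_i$ has second moment $O(1/N)$.

For part (ii), use (7) with $k=Q$. Proposition 2, with $a^\circ=a_0$ and $\theta_i^\circ=H(z)$, gives the rate.

For part (i), let $W=2K-1$, and let $v=H(z)+f+\xi$ be the average in Step 1 taken over all records. Let $(\hat a,\hat\theta)$ minimize $\|a\star v-\theta\|$ over $\mathcal A\times\mathbb C$. The minimum is at most $\|a_0\star\xi\|$, and
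$$\hat\theta-H(z)=\hat a\star(a_0\star\xi)-a_0\star(\hat a\star v-\hat\theta).$$
Thus $|\hat\theta-H(z)|\le2\rho K^{-1/2}\|a_0\star\xi\|$, which is $O(N^{-1/2})$ in $L^2$.

**An approximation fact.** For a polynomial $a$, let $\mathcal K(a)$ be the space of sequences on $t\ge0$ annihilated by $a$. Fix a real $p$ and put
$$\nu=\nu(p),\qquad n=\lceil\tau/\nu\rceil-1,\qquad d=(\zeta-p)^n.$$
Since $n\nu<\tau$, every system of order $n$ with poles sufficiently close to $p$ satisfies Assumption 2.

Let $\kappa\in\{2,3\}$, $N\le(\kappa-\eta)\tau$ and $N'=N+2Q$. We claim that, for some $c_1>0$ and all large $\tau$,
$$\operatorname{dist}\big((z'^{\,t})_t,\ \mathcal K(d^\kappa)\big)\le e^{-c_1n}\quad\text{on }0\le t<N',\tag{12}$$
uniformly for $z'$ in a fixed small arc around $z$.

If $N'\le\kappa n$, the distance is zero. This covers $p=0$ for large $\tau$. Otherwise $\nu>1$, and we fix $\nu_0\in(1,\nu)$ such that $N'\le\nu_0\kappa n$ for all large $\tau$. By duality, the distance is the maximum of $|a(z')|$ over unit vectors $a\in\mathbb C^{N'}$ divisible by $d^\kappa$.

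For such an $a$ and $\zeta$ on the circle,
$$|a(\zeta)|^2+|a(\bar\zeta)|^2=T(X),\qquad X=\frac{\nu_0^2\,|\zeta-p|^2}{(1+|p|)^2}.$$
Here $T$ is a polynomial of degree less than $N'$ that is divisible by $X^{\kappa n}$. Since $X(z)=\nu_0^2/\nu^2<1$, the range of $X$ contains $[1,\nu_0^2]$. So $|T|\le2N'$ on that interval.

The function $\log|T|-2\kappa n\,U_{\nu_0}$ extends subharmonically to the complement of $[1,\nu_0^2]$ and is bounded above at infinity. The maximum principle gives the incomplete-polynomial bound (cf. [16])
$$|T(X)|\le2N'\exp\big(-2\kappa n\,[U_{\nu_0}(1)-U_{\nu_0}(X)]\big).$$
Since $U_{\nu_0}$ is strictly increasing on $(0,1]$ and $N'=O(n)$, this proves (12).

Let $d_0=(\zeta-p')^n$, with $p'\ne p$ real. Solutions of a recurrence depend continuously on its coefficients over a finite window. So for $p'$ close enough to $p$, (12) holds with $2e^{-c_1n}$ on the right and with $\mathcal K(d^\kappa)$ replaced by
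$$\mathcal K(d_0d^{\kappa-1})=\mathcal K(d_0)\oplus\mathcal K(d^{\kappa-1}).$$

We will also use the following observation. For an observable system with characteristic polynomial $a$, the possible responses to $u$ are exactly $\Re(H(z)z^t)$ plus the real elements of $\mathcal K(a)$. Fix an arbitrary $M>0$.

**Converse in (i).** Take $\kappa=2$. Taking real parts, we find $f\in\mathcal K(d_0)$ and $\psi\in\mathcal K(d)$ with $\|f+\psi-u\|\to0$ on the record.

A system with polynomial $d_0$ and $H(z)=0$ can have noise-free outputs $s_qMf$. A system with polynomial $d$ and $H(z)=M$ can have noise-free outputs $s_qM(u-\psi)$. The total variation distance between the two noisy data laws tends to zero. Every estimator therefore errs by at least $M/2$, with probability at least $1/2-o(1)$, under one of them. As $M$ is arbitrary, $\mathrm{Est}\to\infty$.

**Converse in (ii).** Take $\kappa=3$. We construct noise that, together with a true transient, imitates a different FRF value.

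Put $z_q=ze^{jq/n^2}$ for $1\le q\le Q$. Choose real $f_q\in\mathcal K(d_0)$ and $\psi_q\in\mathcal K(d^2)$ whose sum is within $2e^{-c_1n}$ of $\Re z_q^t$ on $t<N'$.

For $r\in\{-1,1\}^Q$, let $b_r$ be the real polynomial of degree less than $2Q$ with $b_r(z_q)=b_r(\bar z_q)=r_q$. Its coefficients are $O(n^{2Q})$ by Lagrange interpolation. Also, $\|\Re z_q^t-u\|=O(N^{3/2}/n^2)\to0$ on the record. Hence
$$\|b_r\star(f_q+\psi_q)-r_qu\|\to0\quad\text{on }0\le t<N.\tag{13}$$

For $n\ge2Q$ and $\varepsilon>0$, define
$$d_r=d+\varepsilon b_r,\qquad\chi_{q,r}=\varepsilon^{-1}d\star\psi_q-b_r\star\psi_q.$$
Since $d^2\star\psi_q=0$,
$$d_r\star\chi_{q,r}=-\varepsilon\,b_r^2\star\psi_q.$$
The polynomial $d_r$ is monic of degree $n$. For fixed $n$, the element of $\mathcal K(d_r)$ with the same first $n$ entries as $\chi_{q,r}$ is therefore within $O(\varepsilon)$ of it on the record. Choose $\varepsilon$ so small that all these errors are below $1/n$, and that the roots of every $d_r$ are as close to $p$ as required.

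Now draw $r$ uniformly, independently of the input signs and of the white Gaussian noise. Consider an observable system $\Sigma_0$ with polynomial $d_0$ and $H(z)=0$. Choose its initial states and its noise so that
$$y^{(q)}_{\rm sys}=s_qr_qM\,b_r\star f_q,\qquad e^{(q)}=s_qr_qM\varepsilon^{-1}\,d\star\psi_q+\text{white Gaussian noise}.$$
The vector $(s_qr_q)_q$ is independent of $(s_q)_q$, so Assumption 1 holds. Apart from the white noise, $s_qy^{(q)}$ equals
$$Mr_q\chi_{q,r}+Mr_q\,b_r\star(f_q+\psi_q).$$
By (13), this is within $o(1)$ of $Mu$ plus an element of $\mathcal K(d_r)$.

The data law under $\Sigma_0$ is thus within $o(1)$, in total variation, of a mixture over $r$ of the following experiments. The system $\Sigma_r$ is observable, with polynomial $d_r$ and $H(z)=M$. The input signs are uniform, and the noise is purely white Gaussian.

A valid rule contains $0$ with probability at least $1-\delta$ under $\Sigma_0$. It therefore does so with probability at least $1-\delta-o(1)$ under some $\Sigma_r$. Under that system it also contains $M$ with probability at least $1-\delta$. Hence
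$$\mathbb P_{\Sigma_r}\big(\operatorname{rad}\mathcal C\ge M/2\big)\ge1-2\delta-o(1).$$
Since $\delta<1/2$ and $M$ is arbitrary, $\mathrm{Cert}\to\infty$. All systems used in the two converses have their poles arbitrarily close to $p$, which proves the last assertion. $\square$
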